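# A Short Proof of the Expected Sample Complexity Bound for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected sample complexity of a bandit algorithm is the expected number of rounds, over an infinite horizon, in which its policy is more than $\epsilon$ from optimal. Sukenik and Merlis (2026) introduced this measure and bounded it for Thompson sampling with normal priors. We give a short proof of their theorem whose only outside input is Hoeffding's inequality. It rests on one ratio of posterior probabilities, which we bound by comparing Gaussian densities pointwise. The proof also saves a factor of $K$, the number of arms, in the instance-dependent bound. It lowers the worst-case bound from $O(K^3/\epsilon^2)$ to $O(K\ln K/\epsilon^2)$, which is tight for this algorithm. Finally, we shorten the proof of their upper bound for known $\epsilon$.

## 1 Introduction

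In a stochastic multi-armed bandit, an agent repeatedly chooses one of $K$ arms and receives a random reward. Regret adds up the agent's losses, whereas sample complexity counts the rounds in which its policy loses more than $\epsilon$ on average. Sukenik and Merlis (2026) study the expectation of this count $N_\epsilon$. Their main theorem states that Thompson sampling with normal priors satisfies

$$
\mathbb E[N_\epsilon]=O\Bigg(\frac K\epsilon\sum_{a:\,\Delta_a\ge\epsilon/K}\frac1{\Delta_a}\ln\frac{3K\Delta_a}{\epsilon}\Bigg)\tag{1}
$$

for every $\epsilon>0$ and every instance with rewards in $[0,1]$, where $\Delta_a$ is the gap of arm $a$.

Their proof takes a union bound over the arms and splits each resulting term into three sums, each with its own argument. The hardest sum is split again by a sequence of good events. Cauchy–Schwarz then reduces it to the second moment of an auxiliary geometric variable, whose tail is estimated through maxima of Gaussian samples.

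We replace these steps with a single estimate. For each arm, divide the probability that its posterior sample is far from the true mean by the probability that the sample exceeds the true mean. The inequality $(x+y)^2\le2x^2+2y^2$ and Hoeffding's inequality show that the expectation of this ratio decays exponentially in the number of pulls. The estimate applies to optimal and suboptimal arms alike, at every sample size, with no good event. It yields (1) without the leading factor $K$. The dependence on $K$ was left open by Sukenik and Merlis.

## 2 Related Work

Sample complexity of exploration was studied by Kakade (2003), and a version uniform in $\epsilon$ by Dann et al. (2017). Both give high-probability guarantees. The expected version and the two upper bounds reproved here are due to Sukenik and Merlis (2026). We know of no other proof of (1).

Our analysis of Thompson sampling (Thompson, 1933) borrows three ideas from the regret literature.

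- Comparing the probability of a suboptimal pull with that of an optimal pull, and then summing over pulls, is due to Agrawal and Goyal (2013, 2017). Sukenik and Merlis use this too.
- Using one threshold per arm, and asking whether a posterior tail exceeds a fixed level, follows Kveton et al. (2019, Theorem 1) and Lattimore and Szepesvári (2020, Theorem 36.2). Our Lemma 2 is an infinite-horizon counterpart of their decomposition.
- Discarding small per-round contributions before summing is in the spirit of the clipping trick of Simchowitz and Jamieson (2019).

The difficult step in such analyses is to bound the expected inverse probability that the optimal arm draws a high sample. For Gaussian samples, bounds of this kind appear in Agrawal and Goyal (2017), Jin et al. (2021) and Hu et al. (2024). Wang (2026) uses an exponential square moment of the empirical mean, as we do, to analyze a related algorithm.

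None of these results is invoked below. Our contributions are the two-sided estimate of Lemma 1, which supplies all the concentration and anti-concentration needed, and a passage to $N_\epsilon$ that avoids the union bound.

## 3 Setting

### 3.1 Multi-Armed Bandits

There are $K\ge2$ arms, the case $K=1$ being trivial. The $n$-th pull of arm $a$ returns $X_{a,n}\in[0,1]$. These variables are independent, and for each arm they are identically distributed with mean $\mu_a$. They are all drawn in advance, so $S_{a,n}=\sum_{k=1}^nX_{a,k}$ is defined for every $n\ge0$.

Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Fix an optimal arm $a^*$, which need not be unique.

The arm pulled in round $t$ is $A_t$, and $n_t(a)$ counts the pulls of $a$ before round $t$. The actions and rewards before round $t$ generate $\mathcal F_{t-1}$. We write $\Pr_t=\Pr(\,\cdot\mid\mathcal F_{t-1})$ and $\pi_t(a)=\Pr_t(A_t=a)$.

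### 3.2 Expected Sample Complexity

The policy gap and the sample complexity are

$$
\Delta_{\pi_t}=\sum_a\pi_t(a)\Delta_a,\qquad N_\epsilon=\sum_{t=1}^\infty\mathbf 1\{\Delta_{\pi_t}>\epsilon\}.
$$

Sukenik and Merlis call an algorithm $\epsilon$-ACE (approximately correct in expectation) if $\mathbb E[N_\epsilon]<\infty$. Throughout, $x_+=\max\{x,0\}$, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 4 Bounds in the ACE Framework

### 4.1 Uniform Algorithms

A uniform algorithm is not given $\epsilon$. Thompson sampling with normal priors is one such algorithm. In round $t$ it draws, independently given $\mathcal F_{t-1}$,

$$
\theta_t(b)\sim P_{b,n_t(b)}\ \text{ for each arm } b,\qquad\text{where}\quad P_{b,n}=\mathcal N\Big(\frac{S_{b,n}}{n+1},\frac1{n+1}\Big).
$$

It then pulls an arm with the largest sample.

**Theorem 1.** *For every instance and every $\epsilon>0$, Thompson sampling with normal priors satisfies*

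$$
\mathbb E[N_\epsilon]=O\Bigg(\frac1\epsilon\sum_{a:\,\Delta_a>\epsilon/2}\frac1{\Delta_a}\ln\frac{3K\Delta_a}{\epsilon}\Bigg).
$$

This implies (1), since $\epsilon/2\ge\epsilon/K$ and every term in (1) is positive. The complete proof is in Appendix B.1.

*Proof sketch.* Fix a suboptimal arm $a$, and for any arm $b$ let

$$
Q_t(b)=\frac{\Pr_t(|\theta_t(b)-\mu_b|\ge\Delta_a/2)}{\Pr_t(\theta_t(b)>\mu_b)}.
$$

Independence of the samples gives $\pi_t(a)\le Q_t(a)+\pi_t(a^*)Q_t(a^*)$. The ratio computed from the first $n$ rewards of an arm has expectation $O(e^{-n\Delta_a^2/16})$. Summing over pulls therefore gives

$$
\sum_t\mathbb E[(\pi_t(a)-\eta)_+]=O\big(\Delta_a^{-2}\ln(e/\eta)\big).
$$

Take $\eta=\epsilon/(3K\Delta_a)$. In each round counted by $N_\epsilon$, these excess probabilities, weighted by the gaps, add up to at least $\epsilon/6$. ∎

Maximizing over the gaps gives a worst-case bound (Appendix B.2).

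**Corollary 1.** *For every instance and every $\epsilon>0$, Thompson sampling with normal priors satisfies $\mathbb E[N_\epsilon]=O(K\ln K/\epsilon^2)$.*

Sukenik and Merlis prove a worst-case lower bound of $\Omega(K/\epsilon^2)$ for every algorithm when $\epsilon\le1/24$. For Thompson sampling the extra logarithm is necessary. We show this in Appendix B.3 by adapting the regret lower bound of Agrawal and Goyal (2017).

**Proposition 1.** *For every $K\ge2$ and $\epsilon\in(0,1/66]$, there is an instance on which Thompson sampling with normal priors has $N_\epsilon=\Omega(K\ln K/\epsilon^2)$ almost surely.*

### 4.2 Non-Uniform Algorithms

For known $\epsilon$, Sukenik and Merlis propose Successive Elimination Then $\epsilon$-Greedy (SET$\epsilon$-G). Assume $\epsilon<1$, since otherwise $N_\epsilon=0$. Let $\bar\mu_{b,n}=S_{b,n}/n$ and $\beta_n=\sqrt{\ln(8Kn/\epsilon)/n}$.

- **Phase I.** All arms start active. In epoch $n=1,2,\dots$, pull each active arm in turn. Then remove each arm whose empirical mean trails the best active one by more than $6\beta_n$. Stop if one arm remains or $\beta_n<\epsilon/32$.
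- **Phase II.** In each round, with probability $\epsilon/4$, pull one of the $K$ arms uniformly at random. Otherwise pull the arm $b$ that maximizes $\bar\mu_{b,n_t(b)}$ among all $K$ arms, breaking ties by index.

**Theorem 2** (Sukenik and Merlis, 2026). *For every instance, SET$\epsilon$-G satisfies*

$$
\mathbb E[N_\epsilon]=O\Bigg(\sum_{a:\,\Delta_a>3\epsilon/4}\frac1{\Delta_a^2}\ln\frac K{\epsilon^2}\Bigg).
$$

*Proof sketch.* Phase I is treated as in the original proof. In Phase II every arm has probability at least $\epsilon/(4K)$, so we can sum over pulls instead of rounds at the cost of a factor $4K/\epsilon$. This replaces both the Chernoff bound on exploration counts and the maximal inequality in the original proof. See Appendix C for the complete argument. ∎

## 5 Conclusions and Future Work

One posterior ratio suffices to bound the expected sample complexity of Thompson sampling with normal priors, and the worst-case rate for small $\epsilon$ is $\Theta(K\ln K/\epsilon^2)$. We have not determined whether the factor $\ln(1/\epsilon)$ in Theorem 1 is needed on a fixed instance. The proof of that theorem uses normality only in Lemma 1, so it extends to any other sampling distributions that satisfy the lemma.

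## References

- S. Agrawal and N. Goyal (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.
- S. Agrawal and N. Goyal (2017). Near-optimal regret bounds for Thompson sampling. *Journal of the ACM* 64(5).
- C. Dann, T. Lattimore and E. Brunskill (2017). Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- B. Hu, Z. Huang, T. H. Zhang, M. Lécuyer and N. Hegde (2024). Efficient and adaptive posterior sampling algorithms for bandits. arXiv:2405.01010.
- T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu (2021). MOTS: Minimax optimal Thompson sampling. *ICML*.
- S. Kakade (2003). *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London.
- B. Kveton, C. Szepesvári, S. Vaswani, Z. Wen, M. Ghavamzadeh and T. Lattimore (2019). Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*.
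- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- M. Simchowitz and K. Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- N. Sukenik and N. Merlis (2026). Expected sample complexity in multi-armed bandits. arXiv:2610.09929.
- W. R. Thompson (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.
- K. Wang (2026). MINTS: Minimalist Thompson sampling. arXiv:2606.01655.

# Supplementary Materials

## A Prerequisites

**Fact 1** (Hoeffding, 1963). *For $n\ge1$ and $x\ge0$, we have $\Pr(|S_{b,n}-n\mu_b|\ge x\sqrt n)\le2e^{-2x^2}$.*

**Fact 2.** *For $R\ge1$ and $\lambda>0$, we have $\sum_{m\ge1}\min\{1,Re^{-\lambda m}\}\le(1+\ln R)/\lambda$.*

*Proof.* The summand is nonincreasing in $m$, and the right side is its integral over $(0,\infty)$. ∎

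**Fact 3** (summing over pulls). *Fix an arm $b$. Let $Y_t\ge0$ be $\mathcal F_{t-1}$-measurable, and let $W_0,W_1,\dots$ be nonnegative random variables with $Y_t\le W_{n_t(b)}$ for all $t$. Then*

$$
\sum_{t\ge1}\mathbb E[\pi_t(b)Y_t]\le\sum_{n\ge0}\mathbb E[W_n].
$$

*Proof.* By the tower rule, the left side equals $\mathbb E\sum_t\mathbf 1\{A_t=b\}Y_t$. Distinct rounds with $A_t=b$ have distinct values of $n_t(b)$. ∎

## B Uniform Algorithms – Full Proofs

### B.1 Proof of Theorem 1

For $\delta>0$, an arm $b$ and $n\ge0$, define

$$
Q_{b,n}=\frac{P_{b,n}\big(\{\theta:|\theta-\mu_b|\ge\delta\}\big)}{P_{b,n}\big(\{\theta:\theta>\mu_b\}\big)}.
$$

This ratio is random because it depends on $S_{b,n}$.

**Lemma 1.** *There is an absolute constant $C\ge1$ such that $\mathbb E[Q_{b,n}]\le Ce^{-(n+1)\delta^2/4}$.*

*Proof.* Under $P_{b,n}$, the variable $u=\sqrt{n+1}\,(\theta-\mu_b)$ is normal with variance $1$ and mean

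$$
Z=\frac{S_{b,n}-n\mu_b-\mu_b}{\sqrt{n+1}}.
$$

Two applications of $(x+y)^2\le2x^2+2y^2$ give $u^2/2-Z^2\le(u-Z)^2\le2u^2+2Z^2$. Hence, with $s=\delta\sqrt{n+1}$,

$$
Q_{b,n}=\frac{\int_{|u|\ge s}e^{-(u-Z)^2/2}\,du}{\int_0^\infty e^{-(u-Z)^2/2}\,du}
\le\frac{2e^{Z^2/2}\int_s^\infty e^{-u^2/4}\,du}{e^{-Z^2}\int_0^\infty e^{-u^2}\,du}
\le4e^{3Z^2/2}\,e^{-s^2/4}.
$$

The last step uses $u^2\ge s^2+(u-s)^2$ for $u\ge s$.

Since $\mu_b\in[0,1]$, Fact 1 gives $\Pr(|Z|>1+x)\le2e^{-2x^2}$ for $x\ge0$. This also holds for $n=0$, where $|Z|\le1$. Integrating the tail,

$$
\mathbb E\big[e^{3Z^2/2}\big]\le e^{3/2}+\int_0^\infty3(1+x)e^{3(1+x)^2/2}\cdot2e^{-2x^2}\,dx.
$$

The right side is a finite absolute constant because $3/2<2$. Take $C$ to be four times its value. ∎

**Lemma 2.** *For every suboptimal arm $a$ and every $\eta\in(0,1]$,*

$$
\sum_{t\ge1}\mathbb E\big[(\pi_t(a)-\eta)_+\big]\le\frac{16}{\Delta_a^2}\Big(1+C+\ln\frac C\eta\Big).
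$$

*Proof.* Take $\delta=\Delta_a/2$ and $y=\mu_a+\delta=\mu^*-\delta$. Write $Q_t(b)=Q_{b,n_t(b)}$, which is $\mathcal F_{t-1}$-measurable. Let $D_t$ be the event that $\theta_t(b)\le y$ for all $b\ne a^*$.

If $A_t=a$, then either $\theta_t(a)>y$ or all samples are at most $y$. If $D_t$ holds and $\theta_t(a^*)>\mu^*$, then $A_t=a^*$. Given $\mathcal F_{t-1}$, the event $D_t$ is independent of $\theta_t(a^*)$. Therefore

$$
\begin{aligned}
\pi_t(a)&\le\Pr\nolimits_t(\theta_t(a)>y)+\Pr\nolimits_t(\theta_t(a^*)\le y)\Pr\nolimits_t(D_t)\\
&\le Q_t(a)+Q_t(a^*)\Pr\nolimits_t(\theta_t(a^*)>\mu^*)\Pr\nolimits_t(D_t)\\
&\le Q_t(a)+Q_t(a^*)\,\pi_t(a^*).
\end{aligned}
$$

Use this when $Q_t(a)\le\eta$, and use $(\pi_t(a)-\eta)_+\le\pi_t(a)$ otherwise. In both cases,

$$
(\pi_t(a)-\eta)_+\le\pi_t(a)\,\mathbf 1\{Q_t(a)>\eta\}+\pi_t(a^*)\,Q_t(a^*).
$$

Apply Fact 3 to each term, followed by Markov's inequality and Lemma 1. With $\lambda=\Delta_a^2/16$,

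$$
\begin{aligned}
\sum_{t\ge1}\mathbb E\big[(\pi_t(a)-\eta)_+\big]
&\le\sum_{n\ge0}\Big(\Pr(Q_{a,n}>\eta)+\mathbb E[Q_{a^*,n}]\Big)\\
&\le\sum_{m\ge1}\Big(\min\Big\{1,\frac C\eta e^{-\lambda m}\Big\}+Ce^{-\lambda m}\Big).
\end{aligned}
$$

By Fact 2, this is at most $(1+\ln(C/\eta)+C)/\lambda$. ∎

*Proof of Theorem 1.* For each arm with $\Delta_a>\epsilon/2$, set $\eta_a=\epsilon/(3K\Delta_a)<1/3$. The other arms together contribute at most $\epsilon/2$ to the policy gap, and the terms $\Delta_a\eta_a$ add up to at most $\epsilon/3$. Thus

$$
\Delta_{\pi_t}\le\frac\epsilon2+\frac\epsilon3+\sum_{a:\,\Delta_a>\epsilon/2}\Delta_a\,(\pi_t(a)-\eta_a)_+.
$$

The last sum is nonnegative, and it exceeds $\epsilon/6$ whenever $\Delta_{\pi_t}>\epsilon$. Summing over $t$ and applying Lemma 2,

$$
\mathbb E[N_\epsilon]\le\frac{96}{\epsilon}\sum_{a:\,\Delta_a>\epsilon/2}\frac1{\Delta_a}\Big(1+C+\ln C+\ln\frac{3K\Delta_a}{\epsilon}\Big).
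$$

The last logarithm exceeds $\ln3>1$, so it absorbs the constant terms. ∎

### B.2 Proof of Corollary 1

If $\Delta_a>\epsilon/2$, then $3K\Delta_a/\epsilon>3K/2>e$. Since $(\ln x)/x$ decreases for $x\ge e$, each term of the sum in Theorem 1 is at most $(2/\epsilon)\ln(3K/2)$. There are fewer than $K$ terms. ∎

### B.3 Proof of Proposition 1

Let arm $1$ always pay $\Delta=66\epsilon\le1$, and let the other arms always pay $0$. Put $T=(K-1)\ln K/(2\Delta^2)$. It suffices to show that $\Delta_{\pi_t}>\epsilon$ whenever $t-1\le T$.

In such a round, at least half of the suboptimal arms, hence at least $K/4$ arms, have $n_t(a)\le\ln K/\Delta^2$. For each of them, $z=\Delta\sqrt{n_t(a)+1}$ satisfies $z^2\le1+\ln K$. Using $(u+z)^2\le2u^2+2z^2$,

$$
\Pr\nolimits_t(\theta_t(a)>\Delta)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(u+z)^2/2}\,du\ge\frac{e^{-z^2}}{\sqrt8}\ge\frac1{8K}.
$$

So some suboptimal sample exceeds $\Delta$ with conditional probability at least $1-e^{-1/32}>1/33$. Independently, $\theta_t(1)\le\Delta$ with conditional probability at least $1/2$, because its mean is at most $\Delta$. Hence $\Delta_{\pi_t}>\Delta/66=\epsilon$. ∎

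## C Non-Uniform Algorithms – Proof of Theorem 2

Let $B=\{a:\Delta_a>3\epsilon/4\}$. We may assume $B\ne\emptyset$, since otherwise $N_\epsilon=0$. Put

$$
L=\ln\frac K{\epsilon^2}\ge\ln2,\qquad q=\frac{\epsilon^2}{16K},\qquad m(x)=\min\{n:\beta_n<x/8\}.
$$

The sequence $\beta_n$ decreases, because $(\ln x)/x$ does for $x\ge e$. Also, $m(x)=O(L/x^2)$ for $x\in[\epsilon/4,1]$. Indeed, for $c\ge2$ and $n=\lceil cL/x^2\rceil$ we have $8Kn/\epsilon\le256c\,e^{3L}$. Hence $\beta_n^2\le x^2(\ln(256c)+3L)/(cL)$, which is below $x^2/64$ for a large absolute constant $c$.

Let $G$ be the event that $|\bar\mu_{b,n}-\mu_b|\le\beta_n$ for all $b$ and all $n\ge1$. By Fact 1,

$$
\Pr(G^c)\le K\sum_{n\ge1}\frac{2\epsilon^2}{64K^2n^2}\le q.
$$

**Phase I.** This phase has at most $m(\epsilon/4)$ epochs. On $G$, arm $a^*$ never trails by more than $2\beta_n$, so it stays active. An active arm $a\in B$ trails $a^*$ by at least $\Delta_a-2\beta_n$, so it is removed by epoch $m(\Delta_a)\le m(\epsilon/4)$.

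The policy in this phase is deterministic, so a round counts toward $N_\epsilon$ only if an arm of $B$ is pulled. The expected contribution is therefore at most

$$
\sum_{a\in B}m(\Delta_a)+qK\,m(\epsilon/4)=O\Big(\sum_{a\in B}L/\Delta_a^2\Big).
$$

**Phase II.** For $a\in B$ and $b\in\{a,a^*\}$, let $E_t^{a,b}\in\mathcal F_{t-1}$ be the event that round $t$ is in Phase II and $|\bar\mu_{b,n_t(b)}-\mu_b|\ge\Delta_a/2$. Exploration adds at most $\epsilon/4$ to the policy gap. A counted round therefore has a greedy arm $a\in B$, and then $E_t^{a,a}$ or $E_t^{a,a^*}$ occurs.

None of these events occurs on $G$. To see this, let $n$ be the epoch in which $a$ is removed. Then $6\beta_n<\Delta_a+2\beta_n$, so $\beta_n<\Delta_a/4$. Both $a$ and $a^*$ have at least $n$ samples from then on, so their errors stay below $\Delta_a/4$.

On $E_t^{a,b}$ we have $\pi_t(b)\ge\epsilon/(4K)$ and $n_t(b)\ge1$. Apply Fact 3 with $Y_t=\mathbf 1\{E_t^{a,b}\}$, $W_0=0$ and $W_n=\mathbf 1\{G^c,\ |\bar\mu_{b,n}-\mu_b|\ge\Delta_a/2\}$. Facts 1 and 2 then give

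$$
\sum_{t\ge1}\Pr(E_t^{a,b})\le\frac{4K}\epsilon\sum_{n\ge1}\min\big\{q,\,2e^{-n\Delta_a^2/2}\big\}\le\frac{\epsilon}{2\Delta_a^2}\Big(1+\ln\frac2q\Big)=O(L/\Delta_a^2).
$$

Summing over $a\in B$ and $b\in\{a,a^*\}$, and adding the contribution of Phase I, proves the theorem. ∎
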